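\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\BM}{\mathcal{B}}
\newcommand{\lmf}{l_{\mathrm{MF}}}
\allowdisplaybreaks

\title{The Price of Mean-Field Learning in Boltzmann Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much is lost when a Boltzmann machine with hidden units is
trained with a mean-field expectation (E) step instead of an exact one.
Mean-field learning is known to be biased on a fixed architecture, but one
may hope that a larger or deeper machine absorbs the bias. We show that it
cannot unless the weights grow. Fix any bound $\lambda$ on the total
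absolute weight at a unit, and any bound on the ratio of hidden to visible
units. We construct a deep Boltzmann machine on $n$ visible units whose
log-likelihood, on its own data, exceeds that of the uniform distribution by
$\Omega(n)$, and whose free and clamped Gibbs samplers mix in $O(n\log n)$
steps. Yet every global maximizer of the mean-field objective, over all
architectures within the two bounds, recovers at most one percent of this
gain. Conversely, every machine with $m$ hidden units has an extension of
nearly linear size and logarithmic weights whose mean-field objective is at
least the original exact log-likelihood minus $\log m+4$. Quantitative forms
of the two results show that the worst-case Kullback--Leibler error of
mean-field learning is $ne^{-\Theta(\lambda)}$ over a wide range of model
sizes.
\end{abstract}

\section{Introduction}

A Boltzmann machine with hidden units describes complex dependence among
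observed variables through pairwise interactions with unobserved ones.
Fitting it by maximum likelihood requires an expectation (E) step under the
posterior of the hidden units, and a maximization (M) step that involves the
model distribution. The standard method for deep Boltzmann machines
\cite{sh09} uses persistent Markov chains \cite{tieleman} in the M step and
the mean-field approximation in the E step. It therefore targets a
variational lower bound and not the likelihood.

Jang, Choi, Yi and Shin \cite{apcd} proposed Adiabatic Persistent
Contrastive Divergence (APCD), which uses persistent chains in both steps.
They proved that, if its iterates stay bounded, it converges to stationary
points of the true likelihood. In their experiments the improvement over
mean-field learning was clear on grids and modest on deep models. This
leaves open how much an exact E step can be worth. Exhibiting a bias on one
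architecture does not answer the question. Mean-field learning steers the
parameters toward models with nearly factorial posteriors, and a larger
architecture contains more such models. The bias might thus disappear once
enough units or layers are added.

In this paper, we determine the loss of mean-field learning when the
architecture is free. It is governed by the \emph{width} $\lambda$, the
largest total absolute weight at a unit. Our first result is that mean-field
learning can miss almost all the structure in the data. We construct a
sparse machine with two hidden layers and weights at most $2$ in absolute
value, whose visible distribution is at divergence
\[
\Delta= n\,e^{-4\lambda}\big/\mathrm{poly}\big(\lambda,\ 1/\varepsilon,\ \log(e+m/n)\big)
\]
from the uniform one. Consider any machine of width at most $\lambda$ with
at most $m$ hidden units, of any depth and connectivity. If the mean-field
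objective ranks it at least as high as the all-zero machine, then its
\emph{exact} log-likelihood beats the uniform distribution by at most
$\varepsilon\Delta$. The result needs no complexity assumption, and it
grants the learner global optimization in both steps.

Our second result shows that the exponential dependence on $\lambda$ is
necessary. For every $b$, one can attach to any machine a random collection
of extra units, chosen without looking at the parameters or the data. They
raise the width by $O(\log b)$ and reduce the loss to $O(\log b/b)$ per
original hidden unit. In particular, logarithmic weights reduce the total
loss to a logarithmic number of nats, however complicated the original
posterior is.

There are several lines of theoretical work on the mean-field approximation.
Bias and inconsistency have been shown for particular parametric families
\cite{wt04,ts11}. The error in the free energy of a given Ising model has
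been bounded from above in terms of its coupling matrix
\cite{bm17,jkr19,eldan}. The representational power of Boltzmann machines
has been studied with the hidden units summed out exactly
\cite{martens,bkmm,rd26}, and \cite{martens} gives an exponential lower
bound for one hidden layer with bounded weights. To our knowledge, no
earlier lower bound for mean-field learning allows arbitrary architectures.
The main difficulty is that many weak couplings can create collective hidden
modes, so a machine with a small mean-field gap need not be close to a
machine with one hidden layer. To handle this we borrow the Gaussian
decomposition of low-rank interactions \cite{eldan,klr22}, a covariance
estimate of Chatterjee \cite{chatterjee}, and the polynomial method for
bounded independence \cite{dgjsv}.

There is also a literature on tightening variational bounds by
randomization. Following the use of hashing for counting
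\cite{stockmeyer,wish}, Hsu, Achim and Ermon \cite{hae16} showed that mean
field combined with random parity constraints approximates a partition
function. Grover and Ermon \cite{ge16} applied this idea to latent variable
models, and Hazan and Jaakkola \cite{hj12} bounded partition functions by
perturbing small groups of variables independently. Our second result builds
on these ideas. Those works change the inference procedure. We keep the
ordinary mean-field objective and place the constraints inside a single
normalized machine with small weights.

\section{Preliminaries}

\subsection{Graphical model}

\noindent{\bf Boltzmann machine.} A configuration $x=(v,h)$ consists of
visible units $v\in\{\pm1\}^n$ and hidden units $h\in\{\pm1\}^m$. A machine
$\theta$ defines the distribution
\[
p_\theta(x)=\exp\{\En(x)-A(\theta)\},\qquad
\En(x)=\sum_i\theta_ix_i+\sum_{i<j}\theta_{ij}x_ix_j,
\]
where $A(\theta)$ is the log partition function and
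$\theta_{ji}=\theta_{ij}$. Any two units may be coupled. A \emph{deep
Boltzmann machine} (DBM) is the special case in which the units form layers,
the visible layer comes first, and only consecutive layers are coupled. All
logarithms are natural unless a base is shown.

\smallskip
\noindent{\bf Width.} The width of $\theta$ is
$\max_i\big(|\theta_i|+\sum_{j\ne i}|\theta_{ij}|\big)$. We write
$\BM(m,\lambda)$ for the set of machines with $n$ visible units, at most $m$
hidden units and width at most $\lambda$. Throughout, $\lambda\ge1$. Using
$\{0,1\}$-valued units changes the width by at most a constant factor.

\subsection{Expectation maximization}

\noindent{\bf Exact objective.} Let $P$ be the data distribution on
$\{\pm1\}^n$. Learning with an exact E step, as in APCD, targets
\[
l(\theta)=\E_{v\sim P}\log p_\theta(v)=-H(P)-\KL(P\,\|\,p_\theta),
\]
where $p_\theta(v)$ is the visible marginal and $H$ is the entropy.

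\smallskip
\noindent{\bf Mean-field objective.} Learning with a mean-field E step
targets
\[
\lmf(\theta)=\E_{v\sim P}\ \max_{q\ \mathrm{product}}
\Big(\E_{h\sim q}\log p_\theta(v,h)+H(q)\Big)\ \le\ l(\theta).
\]
The all-zero machine represents the uniform distribution $U$, and
$\lmf(0)=l(0)=-n\log2$. Hence the largest possible gain $l(\theta)-l(0)$ is
$\KL(P\|U)$.

\section{The price of mean-field learning}

We first describe two constructions, one that generates data and one that
enlarges a model. We then state the bounds that they yield.

\subsection{Description of the constructions}\label{sec:constr}

\noindent{\bf Parity machine.} We use the following theorem of Gallager
\cite{gallager}. There is a constant $\alpha>0$ such that, for every
sufficiently large multiple $k$ of $6$, some binary $(k/2)\times k$ matrix
has three ones in each column, six ones in each row, and the property that
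any $\alpha k$ or fewer columns are linearly independent over
$\mathbb{F}_2$.

The parity machine has a visible unit $v_i$ for each column and a
second-layer unit $z_a$ for each row. For a column $i$ with ones in rows
$a,a',a''$, put $\sigma=(v_i,z_a,z_{a'},z_{a''})$. Join $\sigma$ to four new
first-layer units with the weight vectors
\[
\gamma(1,1,1,1),\quad\gamma(1,1,-1,-1),\quad\gamma(1,-1,1,-1),\quad\gamma(1,-1,-1,1),
\]
where $\gamma\in[0,2]$. All biases are zero. The result is a DBM with $9k/2$
hidden units and width at most $48$.

Summing out these four units gives the factor $16\cosh4\gamma$ if the
entries of $\sigma$ have product $1$, and $16\cosh^42\gamma$ otherwise.
Hence $z$ is uniform and
\begin{equation}\label{eq:source}
v_i=-z_az_{a'}z_{a''}\,\omega_i,\qquad
\Pr[\omega_i=-1]=\frac{\cosh4\gamma}{\cosh4\gamma+\cosh^42\gamma},
\end{equation}
where the signs $\omega_i$ are independent of each other and of $z$. Let
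$P_k$ be the law of $v$. By the choice of the matrix, any $\alpha k$ or
fewer coordinates are jointly uniform under $P_k$. At $\gamma=0$ we have
$P_k=U$. At $\gamma=2$ the probability in \eqref{eq:source} is below
$0.003$, so $H(P_k)\le(k/2)\log2+0.03k$. By continuity, every value of
$\KL(P_k\|U)$ in $[0,0.3k]$ is attained by some $\gamma$.

\smallskip
\noindent{\bf Hashing extension.} Let $\theta$ have $m$ hidden units and let
$2\le b\le m$. In this construction we read units as bits in $\{0,1\}$.
Split the hidden units into $\lceil m/b\rceil$ blocks of at most $b$ units,
and pad the last block with zeros. For each block $x\in\mathbb{F}_2^b$, do
the following independently.
\begin{itemize}
\item[{\bf\em H.1.}] Draw a uniform $b\times b$ Toeplitz matrix $T$ and a
uniform vector $s$ over $\mathbb{F}_2$. Add $\lceil\log_2(b+1)\rceil$ hidden
units, which encode an integer $\kappa$.
\item[{\bf\em H.2.}] Take a NAND circuit of bounded fan-out, depending only
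on $T$, that computes from $(x,\kappa)$ the bits
\[
o_{i,e}=\mathbf{1}\{i\le\kappa\text{ and }(Tx)_i=e\},\qquad 1\le i\le b,\quad e\in\{0,1\},
\]
at distinct gates. Let $S$ be the number of gates, and add a hidden unit for
each. For a gate with inputs $g,g'$ and output $1-g''$, add to $\En$ the
term
\[
-\big(gg'-2(g+g')g''+3g''\big)\log S .
\]
This term is $0$ if the output is correct, and at most $-\log S$ otherwise.
\item[{\bf\em H.3.}] For each $i$, add to $\En$ the term
$o_{i,s_i}\log(2-1/b)+o_{i,1-s_i}\log(1/b)$.
\end{itemize}
We call the resulting machine $\theta^+$. A Toeplitz product is a polynomial
multiplication, which has circuits of size $O(b\log b\log\log b)$ over
$\mathbb{F}_2$ \cite{schonhage}. We may therefore take $S=O(b\log^2b)$. Then
$\theta^+$ has $O(m\log^2b)$ additional units, and its width exceeds that of
$\theta$ by $O(\log b)$.

\subsection{Loss analysis}

Our main result is the following.

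\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ with the following property. Let
$\lambda\ge1$, $0<\varepsilon<1$ and $m\ge n$. Put
\[
\delta=e^{-4\lambda}\Big(\frac{\varepsilon}{C\lambda\log(e+m/n)}\Big)^{24},
\]
and suppose that $n\ge12\,\delta^{-4}$. Then there is a DBM
$\theta^*\in\BM(5n,48)$ with two hidden layers, whose connected components
have at most $66\,\delta^{-4}$ units, such that its visible law $P$
satisfies:
\begin{itemize}
\item[(a)] $\Delta:=l(\theta^*)-l(0)=\KL(P\|U)$ lies in $[\delta n/2,\delta n]$;
\item[(b)] every $\theta\in\BM(m,\lambda)$ with
$\lmf(\theta)\ge\lmf(0)-\Delta$ has $l(\theta)-l(0)\le\varepsilon\Delta$.
\end{itemize}
\end{theorem}

Part (b) applies to every global maximizer of $\lmf$. It also applies to any
machine for which a heuristic mean-field iteration certifies a value of at
least $\lmf(0)$. If $\lambda\ge48$ and $m\ge5n$, then $\theta^*$ lies in the
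class, so exact maximum likelihood over the same class gains all of
$\Delta$.

When $\lambda$, $\varepsilon$ and $m/n$ are fixed, $\delta$ is a constant.
Then $\Delta=\Omega(n)$ and the components of $\theta^*$ have bounded size.
In particular, both Gibbs samplers that APCD would run on $\theta^*$ mix in
$O(n\log n)$ steps. Enlarging the model helps very little: for fixed
$\varepsilon$, $\lambda=o(\log n)$ and $m=\exp(n^{o(1)})$, we still have
$\Delta=n^{1-o(1)}$. Enlarging the weights does help.

\begin{theorem}\label{thm:upper}
For every data distribution $P$, every machine $\theta$ with $m$ hidden
units and every $2\le b\le m$, the hashing extension satisfies
\[
\E\,\lmf(\theta^+)\ \ge\ l(\theta)-\lceil m/b\rceil(\log b+4),
\]
where the expectation is over the random choices in {\bf\em H.1}. For $b=m$
the loss is at most $\log m+4$.
\end{theorem}

We remark that Theorem~\ref{thm:upper} concerns the value of the best
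product distribution. It does not assert that the usual fixed-point
iteration finds it. The two theorems match up to the constant in the
exponent.

\begin{corollary}\label{cor:law}
There are absolute constants $c,C'>0$ with the following property. Let
$C'\le\lambda\le c\log n$ and $C'\lambda^2n\le m\le n\exp(e^\lambda)$. Let
$\mathcal{L}$ be the supremum of $\KL(P\|p_\theta)$ over all visible laws
$P$ of machines in $\BM(5n,48)$ and all maximizers $\theta$ of $\lmf$ on
$\BM(m,\lambda)$. Then
\[
ne^{-30\lambda}\ \le\ \mathcal{L}\ \le\ ne^{-c\lambda}.
\]
\end{corollary}

With $l$ in place of $\lmf$, the same supremum is zero. Complete proofs are
in the appendix. We outline them here.

\smallskip
{\bf Proof sketch.} Let $W$ be the matrix of couplings between hidden units.
The gap $l-\lmf$ is at least $e^{-4\lambda}\|W\|_F^2/(32\lambda)$. Since only
$\Delta$ nats can be gained, mean-field learning must choose
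$\|W\|_F^2\ll n$. It remains to show that such a machine gains almost nothing
in exact likelihood.

First, we adjoin a noisy observation $y$ of $h$ along the few large
eigenvectors of $W$. Given $y$, the posterior is close in divergence to a
product measure whose fields are affine in $v$. The divergence is much
smaller than $n$, but much larger than $\Delta$. So we cannot simply replace
the posterior by this reference measure. We use the reference for an exact
change of measure instead.

Second, under the reference measure the log-likelihood ratio of the joint
configuration is essentially a low-degree polynomial with range
$O(\lambda^2n)$. A Chebyshev polynomial of degree much smaller than $n$ then
reproduces its Chernoff bound, with an error small enough to survive the
change of measure. The data come from independent parity machines. A
polynomial of that degree can distinguish only a small fraction of them from
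uniform bits, and this gives Theorem~\ref{thm:lower}.

For Theorem~\ref{thm:upper}, a block that passes $\kappa$ random parity
checks receives a weight of about $2^\kappa$. The best single configuration
then carries about as much weight as the entire original posterior, while
the partition function grows by a factor of only $O(b)$ per block.

\section{Conclusion}

We have shown that the advantage of an exact E step can be essentially the
whole learnable signal, that additional units and layers do little to remove
it, and that larger weights remove it at an exponential rate. We have not
optimized the constants, and the results are asymptotic. Three questions
remain open: the exact constant in the exponent of Corollary~\ref{cor:law},
whether the dependence on $\log(m/n)$ in Theorem~\ref{thm:lower} can be
removed, and whether a logarithmic loss is necessary at polynomial size.

\appendix
\section*{Appendix: Proofs}

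Section~\ref{sec:prelim} establishes four lemmas. Section~\ref{sec:lower}
combines them to prove Theorem~\ref{thm:lower}. Section~\ref{sec:upper}
proves Theorem~\ref{thm:upper} and Corollary~\ref{cor:law}.

\section{Preliminary: weak couplings and low-degree polynomials}
\label{sec:prelim}

For a machine of width at most $\lambda$ with $m$ hidden units, write
\[
\En(v,h)=\En_0(v)+\langle h,\beta+Jv\rangle+\tfrac12\langle h,Wh\rangle,
\]
where $\En_0$ is quadratic and $W$ is symmetric with zero diagonal. Put
$c_j=\sum_i|J_{ji}|$. We write $\|\cdot\|$ for the Euclidean and operator
norms and $\|\cdot\|_F$ for the Frobenius norm. All absolute row and column
sums of $J$ and $W$ are at most $\lambda$, so
\[
\|W\|\le\lambda,\qquad\|Jv\|\le\lambda\sqrt n,\qquad\sum_jc_j\le\lambda n.
\]
A $\pm1$ variable has \emph{field} $u$ if its mean is $\tanh u$. Scalar
functions act on vectors coordinatewise. We use two classical facts.
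\begin{itemize}
\item[{\bf (F1)}] (Bernstein; \cite[Theorem 8.2]{trefethen}.) Let $f$ be
real on $[-1,1]$, and analytic with $|f|\le K$ inside the ellipse with foci
$\pm1$ whose semi-axes sum to $\rho>1$. Then some real polynomial of degree
at most $d$ is within $2K\rho^{-d}/(\rho-1)$ of $f$ on $[-1,1]$.
\item[{\bf (F2)}] (Luk\'acs; \cite[Theorem 1.21.1]{szego}.) A polynomial in
$s$ of degree at most $2d$ that is nonnegative on $[-1,1]$ equals
$f(s)^2+(1-s^2)g(s)^2$ for real polynomials with $\deg f\le d$ and
$\deg g\le d-1$.
\end{itemize}

\begin{lemma}\label{lem:gap}
For every data distribution,
$l(\theta)-\lmf(\theta)\ge e^{-4\lambda}\|W\|_F^2/(32\lambda)$.
\end{lemma}

\begin{proof}
Fix $v$. Let $q$ be an optimal product distribution, with mean $a$ and value
$F=\E_q\log p_\theta(v,h)+H(q)$. The entropy has infinite slope at the
boundary, so $a$ is interior and $a=\tanh(\beta+Jv+Wa)$. Hence
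$\sigma_j^2:=1-a_j^2\ge e^{-2\lambda}$. Expanding $\En$ around $a$ gives
\[
\log p_\theta(v,h)=F+\log q(h)+\tfrac12\langle h-a,W(h-a)\rangle .
\]
By the variational inequality, every distribution $\mu$ of $h$ satisfies
\begin{equation}\label{eq:gap}
\log p_\theta(v)-F\ \ge\ \tfrac12\E_\mu\langle h-a,W(h-a)\rangle-\KL(\mu\|q).
\end{equation}

A random bipartition shows that the hidden units split into sets $V_1,V_2$
with $\sum_{i\in V_1,j\in V_2}W_{ij}^2\ge\|W\|_F^2/4$. Let $t=1/(4\lambda)$
and define $\mu$ as follows. Draw the units of $V_1$ from $q$. Then draw the
units $j\in V_2$ independently with means
\[
a_j+t\sigma_j^2\zeta_j,\qquad\text{where}\quad\zeta_j=\sum_{i\in V_1}W_{ij}(h_i-a_i).
\]
These means lie in $[-1,1]$, since $|\zeta_j|\le2\lambda$ and
$\sigma_j^2\le2(1-|a_j|)$. Put
\[
Y=\sum_{j\in V_2}\sigma_j^2\,\E\zeta_j^2
=\sum_{i\in V_1,\,j\in V_2}\sigma_i^2\sigma_j^2W_{ij}^2\ \ge\ e^{-4\lambda}\|W\|_F^2/4 .
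\]
In the quadratic term of \eqref{eq:gap}, pairs inside $V_1$ contribute $0$
and crossing pairs contribute $tY$. Pairs inside $V_2$ contribute at least
$-\lambda t^2Y/2$, because $\|W\|\le\lambda$. Bounding each conditional
divergence by the $\chi^2$-divergence gives $\KL(\mu\|q)\le t^2Y$. So the
right side of \eqref{eq:gap} is at least
$tY\big(1-t(1+\lambda/2)\big)\ge tY/2$. Now average over $v$.
\end{proof}

Let $\varphi$ be the standard Gaussian density on $\R^r$.

\begin{lemma}\label{lem:ref}
Let $1\le r\le m$, and suppose that $\tau:=\|W\|_F/\sqrt r\le1/2$. There are
an $r\times m$ matrix $\Pi$ with orthonormal rows, a positive density $\nu$
on $\R^r$ and a continuous map $w:\R^r\to[-\lambda,\lambda]^m$ with the
following property. Put $u=\beta+Jv+w(y)$ and
\[
Q_v(y,h)=p_\theta(h|v)\,\varphi(y-\Pi h),\qquad
R_v(y,h)=\nu(y)\prod_j\frac{e^{h_ju_j}}{2\cosh u_j}.
\]
Then, for every $v$,
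\[
\KL(Q_v\|R_v)\le\frac r2\log\Big(1+\frac mr\Big)+4r
+12\Big((2+\lambda)\|W\|_F^2+\tau^2\lambda^2n\Big).
\]
\end{lemma}

\begin{proof}
Let the rows of $\Pi$ be eigenvectors of $W$ for the $r$ eigenvalues of
largest absolute value. Then $W'=W-W\Pi^\top\Pi$ has $\|W'\|\le\tau$. By
contraction, the equation
\[
w^\circ=W\Pi^\top y+W'\tanh(\beta+w^\circ)
\]
has a unique solution $w^\circ(y)$, which is continuous in $y$. Let $w(y)$
be its coordinatewise truncation to $[-\lambda,\lambda]$. Let $\nu$ be the
centered Gaussian with covariance $(1+m/r)I$.

Fix $v$ and take all expectations under $Q_v$. Thus $y=\Pi h+g$, where $g$
is a standard Gaussian independent of $h$.

\emph{The vector $w(y)$ predicts $Wh$.} Put $f=\beta+Jv+Wh$ and
$\xi=h-\tanh f$. Then
\[
Wh-w^\circ=-W\Pi^\top g+W'\xi+W'\big(\tanh f-\tanh(\beta+w^\circ)\big).
\]
The last term has norm at most $\tau(\lambda\sqrt n+\|Wh-w^\circ\|)$, and
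$\|W'\xi\|\le\|W\xi\|$. Truncation only reduces the distance to $Wh$.
Therefore
\[
\|Wh-w(y)\|\le2\big(\|W\Pi^\top g\|+\|W\xi\|+\tau\lambda\sqrt n\big).
\]
We have $\E[\xi_j|h_{-j}]=0$ and $\E\xi_j^2\le1$. For $i\ne j$, the variable
$\xi_i$ is within $|W_{ij}|$ of a function of $h_{-j}$, so
$|\E\xi_i\xi_j|\le|W_{ij}|$. Hence $\|\E\xi\xi^\top\|\le1+\lambda$, and
\begin{equation}\label{eq:predict}
\E\|Wh-w(y)\|^2\le12\big((2+\lambda)\|W\|_F^2+\tau^2\lambda^2n\big).
\end{equation}

\emph{The divergence.} For $\|x\|^2\le m$, direct computation gives
$\KL(N(x,I)\|\nu)\le\frac r2\log(1+m/r)$. By convexity, the same bound holds
for the $y$-marginal of $Q_v$.

For the conditional law of $h$ given $y$, we use that
\[
\KL\Big(\mu\,\Big\|\,\prod_j\rho_j\Big)\le\sum_j\E_\mu\KL\big(\mu(\cdot|h_{-j})\,\|\,\rho_j\big),
\]
which follows from $H(h)\ge\sum_jH(h_j|h_{-j})$. Two $\pm1$ variables whose
fields differ by $t$ have divergence at most $t^2/2$. Let $\pi_j$ be column
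$j$ of $\Pi$. Under $Q_v$, given $y$ and $h_{-j}$, the unit $h_j$ has field
$f_j+f_j'$, where
\[
f_j'=\langle\pi_j,\,g+\pi_jh_j\rangle,\qquad
\E\|f'\|^2\le2\E\|g\|^2+2\sum_j\|\pi_j\|^4\le4r .
\]
The expected conditional divergence is thus at most
\[
\tfrac12\E\|Wh-w(y)+f'\|^2\le\E\|Wh-w(y)\|^2+4r .
\]
The chain rule and \eqref{eq:predict} finish the proof.
\end{proof}

\begin{lemma}\label{lem:squares}
Suppose that $\KL(P_k\|U)=\delta k$, where $\delta^2k$ exceeds a large
absolute constant. Let $\Gamma=\{v:2^kP_k(v)\le e^{2\delta k}\}$.
\begin{itemize}
\item[(a)] $P_k(\Gamma^c)=O\big(1/(\delta^2k)\big)$.
\item[(b)] Let $P'$ be the product of $B$ copies of $P_k(\cdot|\Gamma)$ and
any number of uniform bits. Every real polynomial $f$ of degree at most $t$
satisfies
\[
\E_{P'}f^2\le4^Be^{4\delta t/\alpha}\,\E_Uf^2 .
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) The function $\log(2^kP_k(v))$ has mean $\delta k$. It changes by at
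most $16$ when one visible unit is flipped. By \eqref{eq:source}, $v$ is a
function of $3k/2$ independent signs, each of which affects at most six
coordinates. The Efron--Stein inequality bounds the variance by $O(k)$, and
Chebyshev's inequality gives (a). In particular, $P_k(\Gamma)\ge1/2$.

(b) Let $\rho=e^{-2\delta/\alpha}$. Let $N_\rho$ be the operator that
multiplies each multilinear monomial of degree $i$ by $\rho^i$. For a
function $g$ on one copy, write $g=g_0+g_1$, where $g_0$ collects the
monomials of degree at most $\alpha k/2$. Put $P_k'=P_k(\cdot|\Gamma)$.

We have $P_k'\le2P_k$, and $P_k$ agrees with $U$ on polynomials of degree at
most $\alpha k$. We also have $P_k'\le2e^{2\delta k}U$. These two facts give,
respectively,
\[
\E_{P_k'}(N_\rho g_0)^2\le2\,\E_Ug_0^2,\qquad
\E_{P_k'}(N_\rho g_1)^2\le2e^{2\delta k}\rho^{\alpha k}\,\E_Ug_1^2=2\,\E_Ug_1^2 .
\]
Hence $N_\rho:L^2(U)\to L^2(P_k')$ has norm at most $2$. On uniform bits it
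has norm $1$. Norms of Hilbert space operators multiply under tensor
products, so $N_\rho:L^2(U)\to L^2(P')$ has norm at most $2^B$. Apply this
bound to $N_\rho^{-1}f$, whose squared norm is at most
$\rho^{-2t}\E_Uf^2$.
\end{proof}

\begin{lemma}\label{lem:cheb}
Let $D$ be a positive integer with $D\le\Lambda\le D^2$. There is a real
polynomial $\psi$ of degree $D$ such that $\psi(z)^2\ge1$ for $z\ge0$, and
\[
\psi(z)^2\le e^z+4e^{-2D^2/\Lambda}\qquad\text{for all }z\ge-\Lambda .
\]
\end{lemma}

\begin{proof}
Let $T_D$ be the Chebyshev polynomial. Put $t=D/\Lambda$ and
\[
\psi(z)=\frac{T_D(\cosh t+\kappa z)}{\cosh Dt},\qquad
\kappa=\frac{\sinh t}{2D\tanh Dt}.
\]
Then $\psi(0)=1$, the derivative of $\log\psi^2$ at $0$ is $1$, and $\psi$
increases on $[0,\infty)$. Since $t\le1\le Dt$, we have
$\kappa\Lambda\le\sinh1/(2\tanh1)<1$. So the argument of $T_D$ is positive
for $z\ge-\Lambda$. If the argument is at most $1$, then
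$\psi^2\le\cosh^{-2}Dt\le4e^{-2Dt}$. On the half-line where it is at least
$1$, the function $\log\psi^2$ is concave, because all roots of $T_D$ lie in
$(-1,1)$. There it lies below its tangent at $0$, so $\psi^2\le e^z$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{sec:lower}

Put
\[
M=\frac{C\lambda\log(e+m/n)}{\varepsilon},\qquad\eta=\frac{\delta n}{M},
\]
so that $\delta=e^{-4\lambda}M^{-24}$. We take $C$ sufficiently large
throughout. The constants in $O(\cdot)$ are absolute and do not depend on
$C$. Since $n\ge\delta^{-4}$ and $\lambda\delta\le1/M$,
\begin{equation}\label{eq:scales}
1\le\log n\le\sqrt n\le\lambda\delta^2n\le\eta\le nM^{-25}.
\end{equation}

Let $k=6\lceil\delta^{-4}\rceil$, so that $k\le12\delta^{-4}\le n$. Choose
$\gamma$ with $\KL(P_k\|U)=\delta k$. Let $\theta^*$ consist of
$B=\lfloor n/k\rfloor$ disjoint copies of this parity machine and $n-Bk$
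isolated unbiased visible units. It has the stated size, width and
components, and $\Delta=\delta Bk\in[\delta n/2,\delta n]$. This proves (a).
Let $P'$ be the distribution on $\{\pm1\}^n$ obtained by conditioning every
copy on $\Gamma$, as in Lemma~\ref{lem:squares}.

Now let $\theta$ satisfy the hypothesis of (b). Adding isolated units, we
may assume that it has exactly $m$ hidden units. Since
$l(\theta)\le l(0)+\Delta$, we have $l(\theta)-\lmf(\theta)\le2\delta n$.
Lemma~\ref{lem:gap} gives
\[
\|W\|_F^2\le64\lambda nM^{-24}\le nM^{-23}.
\]
Apply Lemma~\ref{lem:ref} with $r=\lceil nM^{-11}\rceil\le2nM^{-11}$, so
that $\tau\le M^{-6}$. Define
\[
G(v)=\log\big(2^np_\theta(v)\big),\qquad
L=\log\frac{Q_v(y,h)}{R_v(y,h)},\qquad X=G+L .
\]
The quantity to be bounded is $l(\theta)-l(0)=\E_PG$. Explicitly,
\begin{equation}\label{eq:X}
X=n\log2-A(\theta)+\En(v,h)+\log\frac{\varphi(y-\Pi h)}{\nu(y)}
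-\sum_j\big(h_ju_j-\log2\cosh u_j\big).
\end{equation}
For a distribution $\mu$ of $v$, write $\mu R$ for the joint law in which
$v\sim\mu$ and $(y,h)\sim R_v$. Then
\begin{equation}\label{eq:norm}
\E_{UR}\,e^X=\sum_vp_\theta(v)=1 .
\end{equation}

We use the following two properties.
\begin{itemize}
\item[{\bf P1.}] For every $v$, $\ \E_{Q_v}L\le nM^{-10}$.
\item[{\bf P2.}] For every real $x$,
\[
\Pr_{P'R}\big[X\ge x,\ \|y-\Pi h\|^2\le n\big]\le
e^{O(\eta)}\Big(e^{-x}+e^{-n/(2M^8)}\Big).
\]
\end{itemize}
{\bf P1} follows from Lemma~\ref{lem:ref}, because $\lambda\le M/C$ and
$\log(1+m/r)\le M/C+11\log M$. We prove {\bf P2} in {\bf\em Steps 1--3} and
finish the proof in {\bf\em Step 4}.

\medskip
{\bf\em Step 1:} \underline{\em Polynomial approximation.}

Fix $y$. If $c_j=0$, then $u_j$ does not depend on $v$ and no approximation
is needed. Otherwise write
\[
u_j=\beta_j+w_j(y)+c_js_j,\qquad s_j=(Jv)_j/c_j\in[-1,1].
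\]
For every $s_j\in[-1,1]$ we have $|u_j|\le2\lambda$, and hence
$1\pm\tanh u_j\ge e^{-4\lambda}$.

As functions of $s_j$, both $\tanh u_j$ and $\log2\cosh u_j$ are analytic in
the strip $|\mathrm{Im}\,s_j|\le1/\lambda$, with derivative $O(c_j)$ there.
Subtract their values at $0$ and apply {\bf (F1)} with $\rho=1+1/\lambda$
and $d=\lceil M^2\rceil$. We obtain polynomials in $s_j$ of degree at most
$d$ that approximate these two functions on $[-1,1]$ with error
\[
O\big(\lambda c_j2^{-d/\lambda}\big)\le c_je^{-2M}.
\]
Let $a_j(s_j)$ be the approximation of $\tanh u_j$. It takes values in
$(-1,1)$ on $[-1,1]$.

Let $\widetilde R_v$ be defined like $R_v$, but with means $a_j(s_j)$ for
the hidden units. Let $\widetilde X$ be obtained from \eqref{eq:X} by
replacing each $\log2\cosh u_j$ with its approximation. In both cases unit
$j$ contributes a logarithmic error of at most $c_je^{-M}$. Since
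$\sum_jc_je^{-M}\le\lambda ne^{-M}\le\eta$, we have everywhere
\begin{equation}\label{eq:approx}
|\widetilde X-X|\le\eta,\qquad\big|\log(\widetilde R_v/R_v)\big|\le\eta .
\end{equation}

\medskip
{\bf\em Step 2:} \underline{\em Freezing most hidden units.}

The range of $\widetilde X$ may grow with $m$, so we first condition on most
of $h$. Let $a_j^-$ and $a_j^+$ be the minimum and maximum of $a_j$ on
$[-1,1]$. Given $y$, declare each unit $j$, independently of the others and
of $v$, to be
\begin{itemize}
\item frozen at $+1$, with probability $(1+a_j^-)/2$;
\item frozen at $-1$, with probability $(1-a_j^+)/2$;
\item active, with probability $(a_j^+-a_j^-)/2\le2c_j$.
\end{itemize}
Then, given $v$, draw the active units independently with means
\[
\mu_j(s_j)=\frac{2a_j(s_j)-a_j^+-a_j^-}{a_j^+-a_j^-}.
\]
This generates $\widetilde R_v$. Each $\mu_j$ is a polynomial of degree at
most $d$ that maps $[-1,1]$ into itself.

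Call $y$ together with these declarations the \emph{environment}. Its law
does not depend on $v$. The expected number of active units is at most
$2\lambda n$. By the exponential Markov inequality, there are more than
$5\lambda n$ of them with probability at most
$e^{2(e-1)\lambda n-5\lambda n}\le e^{-n}$.

Call an environment \emph{regular} if it has at most $5\lambda n$ active
units and some $h$ consistent with it satisfies $\|y-\Pi h\|^2\le n$. Fix a
regular environment, and let $v$ and the active units vary arbitrarily. The
terms of \eqref{eq:X} behave as follows.
\begin{itemize}
\item At most $6\lambda n$ units vary, so $\En$ varies by at most
$12\lambda^2n$.
\item Always $\|y-\Pi h\|\le\sqrt n+2\sqrt{5\lambda n}$, so the Gaussian term
varies by $O(\lambda n)$.
\item Each summand of the last sum is $2$-Lipschitz in $u_j$, and changes by
at most $4\lambda$ when $h_j$ flips. So the sum varies by at most
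$4\lambda n+20\lambda^2n$.
\end{itemize}
Hence $\widetilde X$ stays in an interval of length $\Lambda:=M^2n$.

\medskip
{\bf\em Step 3:} \underline{\em Passing from the data to the uniform distribution.}

Let $D=\lfloor n/M^3\rfloor$. Then $D\le\Lambda$ and
$D^2/\Lambda\ge n/(4M^8)\ge1$. Let $\psi$ be the polynomial of
Lemma~\ref{lem:cheb}. Fix a regular environment and a real number $x$. We
claim that, conditionally on this environment,
\begin{equation}\label{eq:cond}
\Pr_{P'\widetilde R}[\widetilde X\ge x]\le e^{O(\eta)}
\Big(e^{-x}\,\E_{U\widetilde R}\,e^{\widetilde X}+e^{-n/(2M^8)}\Big).
\end{equation}
We may assume that $\widetilde X\ge x$ for some consistent configuration,
since otherwise the left side is zero. By {\bf\em Step 2}, we then have
$\widetilde X-x\ge-\Lambda$ for all of them. Put
\[
\Psi(v)=\E\big[\psi(\widetilde X-x)^2\,\big|\,v\big],
\]
where the expectation is over the active units.

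We show that $\Psi$ is a sum of squares of polynomials in $v$ of degree at
most $2dD$. Give each $v_i$ degree $1$ and each active $h_j$ degree $d$. By
\eqref{eq:X}, $\widetilde X$ has weighted degree at most $2d$. So
$\psi(\widetilde X-x)$ has a multilinear representation of weighted degree
at most $2dD$. Substituting $h_j=\mu_j+(h_j-\mu_j)$ gives
\[
\psi(\widetilde X-x)=\sum_{V}f_V(v)\prod_{j\in V}(h_j-\mu_j),\qquad
\deg f_V\le2dD-d|V|,
\]
where $V$ ranges over sets of active units. By conditional independence,
\[
\Psi(v)=\sum_Vf_V(v)^2\prod_{j\in V}\big(1-\mu_j(s_j)^2\big).
\]
Moreover, with $\chi_{ji}=\mathrm{sign}(J_{ji})$, the variance identity
gives, on the cube,
\[
1-s_j^2=\sum_{i<i'}\frac{|J_{ji}J_{ji'}|}{c_j^2}\,(\chi_{ji}v_i-\chi_{ji'}v_{i'})^2 .
\]
Together with {\bf (F2)}, this shows that each $1-\mu_j^2$ is a sum of
squares of polynomials in $v$ of degree at most $d$. The assertion about
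$\Psi$ follows.

We have $2dD\le4n/M$ and $B\le\delta^4n\le\eta$. Applying
Lemma~\ref{lem:squares}(b) to each square gives
\[
\Pr_{P'\widetilde R}[\widetilde X\ge x]\le\E_{P'}\Psi
\le4^Be^{16\eta/\alpha}\,\E_U\Psi=e^{O(\eta)}\,\E_U\Psi .
\]
The upper bound in Lemma~\ref{lem:cheb} now yields \eqref{eq:cond}.

Use \eqref{eq:cond} with $x-\eta$ in place of $x$, and average over regular
environments. By \eqref{eq:norm} and \eqref{eq:approx}, the unconditional
expectation $\E_{U\widetilde R}\,e^{\widetilde X}$ is at most $e^{2\eta}$.
The event in {\bf P2} can occur in an irregular environment only if more
than $5\lambda n$ units are active, which has probability at most $e^{-n}$.
Returning from $\widetilde X,\widetilde R$ to $X,R$ by \eqref{eq:approx}
proves {\bf P2}.

\medskip
{\bf\em Step 4:} \underline{\em Changing the measure back to the posterior.}

Fix $v$, and let $I=\lceil nM^{-9}\rceil$. The negative part of $L$ is at
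most $e^{-L}$, whose $Q_v$-expectation is $1$. So {\bf P1} gives
$\E_{Q_v}|L|\le nM^{-10}+2$. Also $\E_{Q_v}\|y-\Pi h\|^2=r$. By Markov's
inequality,
\[
Q_v\big(|L|<I,\ \|y-\Pi h\|^2\le n\big)\ge\tfrac12\qquad\text{for every }v .
\]
Split this event according to $i=\lfloor L\rfloor$. On each part,
$Q_v\le e^{i+1}R_v$, and $G\ge t$ implies $X\ge t+i$. By {\bf P2} and
\eqref{eq:scales}, for every real $t$,
\begin{align*}
P'(G\ge t)
&\le2\sum_{i=-I}^{I-1}e^{i+1}\Pr_{P'R}\big[X\ge t+i,\ \|y-\Pi h\|^2\le n\big]\\
&\le e^{O(\eta)}\Big(e^{-t}+e^{I-n/(2M^8)}\Big)\ \le\ e^{O(\eta)-t}+\frac1n .
\end{align*}
Since $G\le n$, integrating the minimum of this bound and $1$ over
$0\le t\le n$ gives $\E_{P'}G\le O(\eta)$.

Finally, flipping one visible unit changes $G$ by at most $2\lambda$. Couple
$P$ and $P'$ copy by copy. By Lemma~\ref{lem:squares}(a) and
\eqref{eq:scales},
\[
\E_PG-\E_{P'}G\le2\lambda n\,P_k(\Gamma^c)=O(\lambda\delta^2n)=O(\eta).
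\]
Therefore $l(\theta)-l(0)\le O(\delta n/M)$. Since $M\ge C/\varepsilon$,
this is at most $\varepsilon\delta n/2\le\varepsilon\Delta$ for $C$ large
enough. This proves (b). \qed

\section{Proofs of Theorem \ref{thm:upper} and Corollary \ref{cor:law}}
\label{sec:upper}

Let $N=\lceil m/b\rceil$ be the number of blocks. For one block, let
$K(x)\in\{0,\dots,b\}$ be the number of leading zeros of $Tx+s$. For
$x\ne0$ the vector $Tx$ is uniform. Hence the vectors $Tx+s$,
$x\in\mathbb{F}_2^b$, are uniform and pairwise independent.

\medskip
{\bf\em Step 1:} \underline{\em One block.}

We claim that every distribution $\pi$ on $\mathbb{F}_2^b$ satisfies
\begin{equation}\label{eq:block}
\E\max_x\log\big(\pi(x)2^{K(x)}\big)\ge-2\log2 .
\end{equation}
It suffices to show that, for $t\ge1$,
\[
\Pr\Big[\max_x\pi(x)2^{K(x)}<1/t\Big]\le\frac{2}{1+t},
\]
because $\int_1^\infty\frac{2\,dt}{t(1+t)}=2\log2$.

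The probability is zero if some $\pi(x)\ge1/t$. Otherwise, consider the
points with $\pi(x)\ge2^{-b}/t$. They have total mass at least $1-1/t$. For
each of them put $k(x)=\lceil\log_2(1/(t\pi(x)))\rceil\le b$. The events
$K(x)\ge k(x)$ are pairwise independent and have probability
$2^{-k(x)}\ge t\pi(x)/2$. Each of them implies $\pi(x)2^{K(x)}\ge1/t$. The
number that occur has mean $\mu\ge(t-1)/2$ and variance at most $\mu$. By
the second moment inequality, it is zero with probability at most
$1/(1+\mu)\le2/(1+t)$. This proves \eqref{eq:block}.

\medskip
{\bf\em Step 2:} \underline{\em A heavy configuration.}

Fix $v$, and choose the blocks $x_1,\dots,x_N$ of a configuration $h^*$ in
order. Let $x_j$ maximize $\pi_j(x)2^{K_j(x)}$, where $\pi_j$ is the
conditional law of block $j$ under $p_\theta$ given $v,x_1,\dots,x_{j-1}$.
The law $\pi_j$ is independent of the hash of block $j$. So \eqref{eq:block}
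and the chain rule give
\[
\E\Big[\log p_\theta(h^*|v)+\sum_jK_j(x_j)\log2\Big]\ge-2N\log2 .
\]
In block $j$, set $\kappa=K_j(x_j)$ and give every gate its correct value.
The terms added in {\bf\em H.2} and {\bf\em H.3} then sum to
\[
K_j(x_j)\log(2-1/b)\ge K_j(x_j)\log2-\log2,
\]
since $(1-1/(2b))^b\ge1/2$. A point mass is a product distribution.
Averaging over $v$, we obtain
\begin{equation}\label{eq:heavy}
\E\,\lmf(\theta^+)\ge l(\theta)-3N\log2-\E\big[A(\theta^+)-A(\theta)\big].
\end{equation}
Here $A(\theta^+)$ normalizes $\En$ with the added terms exactly as written,
including their constant parts.

\medskip
{\bf\em Step 3:} \underline{\em The partition function.}

Fix $T$ and arbitrary values of all units, whether the gates are correct or
not. Consider the exponential of the $i$-th term in {\bf\em H.3}. Its
expectation over $s_i$ is $1$ if at most one of $o_{i,0},o_{i,1}$ equals
$1$, and it is $(2-1/b)/b\le1$ if both do. The bits $s_i$ are independent,
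so these terms contribute a factor of at most $1$ in expectation.

Next sum over the gates in reverse topological order. Each contributes a
factor of at most $1+1/S$. There are at most $2b$ values of $\kappa$. Hence
\[
\E\,e^{A(\theta^+)}\le(2eb)^Ne^{A(\theta)} .
\]
By Jensen's inequality and \eqref{eq:heavy}, the expected loss is at most
$N(\log b+4\log2+1)\le N(\log b+4)$. This proves
Theorem~\ref{thm:upper}. \qed

\paragraph{Remark.} The extension can be turned into a DBM with two hidden
layers, at the cost of one more unit per coupling. Replace every coupling
$\theta_{ij}x_ix_j$ of $\theta^+$ by a new hidden unit with weights
$(t,\ t\,\mathrm{sign}\,\theta_{ij})$ to $(x_i,x_j)$, where
$\cosh2t=e^{2|\theta_{ij}|}$. This preserves the joint law of the old units.
Given the configuration in {\bf\em Step 2}, the new units are independent,
so the bound of Theorem~\ref{thm:upper} is preserved as well. If $\theta$
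has bounded degree and width $\lambda$, the width remains
$O(\lambda+\log b)$.

\paragraph{Proof of Corollary \ref{cor:law}.} Take $C'$ large and $c$ small.

For the lower bound, apply Theorem~\ref{thm:lower} with $\varepsilon=1/2$.
Since $\log(e+m/n)\le2e^\lambda$, we have $\delta\ge e^{-29\lambda}$. So
$n\ge12\delta^{-4}$ holds for $C'\le\lambda\le c\log n$. Every maximizer
$\theta$ has $\lmf(\theta)\ge\lmf(0)$. Therefore
\[
\KL(P\|p_\theta)=l(\theta^*)-l(\theta)\ge\Delta/2\ge\delta n/4\ge ne^{-30\lambda}.
\]

For the upper bound, let $P$ be the visible law of
$\theta^*\in\BM(5n,48)$, padded to exactly $5n$ hidden units. Take
$b=\lfloor e^{c_1\lambda}\rfloor$, where $c_1>0$ is an absolute constant
small enough that the hashing extension of $\theta^*$ has width at most
$\lambda$. Then $2\le b\le5n$, and the extension has at most $C'\lambda^2n$
hidden units. So it lies in $\BM(m,\lambda)$. Some realization of it meets
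the bound of Theorem~\ref{thm:upper}. Hence every maximizer $\theta$
satisfies
\[
\KL(P\|p_\theta)\le l(\theta^*)-\lmf(\theta)
\le\lceil5n/b\rceil(\log b+4)\le ne^{-c\lambda}.
\]
This completes the proof. \qed

\end{document}
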